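# DEXR in Three Lemmas: A Short Proof of the Sample Complexity of Delayed Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed exploration (DEXR) starts each episode with an exploitation policy and hands control to an exploration policy at a geometric time with parameter $p$. The main theorem of the DEXR paper states that, in a linear MDP of dimension $d$ and horizon $H$, its UCB version learns an $\epsilon$-optimal policy with sample complexity $\tilde O(d^3H^4/(p\epsilon^2))$. We prove this from three short lemmas, with Hoeffding's lemma as the only concentration tool. The bound counts episodes, as does the original derivation, and holds for every $p$ for the policy that the unmodified algorithm executes. It also holds for the exploitation policy alone if $p\le 1/H$, or for every $p$ if one clipping threshold is doubled. Two deterministic examples refute the stronger readings: the bound cannot count single transitions, and it cannot cover the unmodified exploitation policy for all $p$.

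## 1 Introduction

A reinforcement learning (RL) agent has to gather information and use it at the same time. DEXR (Anonymous, n.d.) gives these jobs to two policies that share their data. Its theoretical support is Theorem 5.3 of that paper, which we call the source. The theorem concerns DEXR-UCB, a combination of DEXR with the LSVI-UCB algorithm of Jin et al. (2020).

The original argument uses sixteen lemmas. It develops the analysis of LSVI-UCB, repeats that analysis for a pessimistic value function that the agent never acts on, and bounds the distance between the two estimates. This leads us to ask: *How much of that machinery does the guarantee need?*

**Our contributions**

- We give a complete proof from three lemmas. It needs no pessimistic value function, self-normalized inequality, Azuma–Hoeffding step or renewal argument. The covering-number lemmas reduce to rounding the coordinates of one cube.
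- We handle the random update times by marking a subsequence of episodes. One deterministic inequality then covers every policy that we analyze.
- We show that two stronger readings of the theorem are false. One of them is asserted in the source's appendix.

Section 2 credits earlier work, and Sections 3 and 4 describe the model and the algorithm. Section 5 states the results and Section 6 discusses them. Appendix A contains the whole proof. The counterexamples in Appendix B are independent of it.

## 2 Related Works

The closest works are the source and the analysis of Jin et al. (2020) on which it builds. The same algorithm appears as Linear-UCB-Hyper in Wang et al. (2024), with a guarantee announced for the exploitation policy. We keep two ideas from Jin et al. (2020): discretizing the parameters of the value functions, and proving optimism by backward induction (see also Azar et al., 2017).

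Analyses of linear MDPs usually control the regression error with the self-normalized inequality of Abbasi-Yadkori et al. (2011). We use instead the basic inequality of least squares with a scalar exponential bound. This is a known device, used by Russo & Van Roy (2013) for general function classes and, in a related form, by Wang et al. (2020) for value iteration. The log-determinant potential is also classical (Lai & Wei, 1982; Dani et al., 2008).

Gao et al. (2021) and Wang et al. (2021) treat infrequent updates by comparing a stale Gram matrix with a current one. Passing to subsequences to remove delays goes back at least to Weinberger & Ordentlich (2002). Our marking argument combines these two ideas. What we add is the choice of marks, the comparison of the two policies in Lemma A.2, and the counterexamples.

## 3 Preliminaries

Consider an undiscounted episodic MDP $(\mathcal S,\mathcal A,H,\mathbb P,r)$ with deterministic rewards in $[0,1]$. Let $V_h^\nu$ be the value of a policy $\nu$ and $V_h^\star$ the optimal value. All value functions vanish at step $H+1$, and maxima over actions are assumed to be attained measurably. For a fixed initial state $s_1$, a policy $\nu$ is *$\epsilon$-optimal* if $V_1^\star(s_1)-V_1^\nu(s_1)\le\epsilon$. We write

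$$\mathcal T_hf=r_h+\mathbb P_hf,\qquad \|x\|_\Lambda=\sqrt{x^\top\Lambda x},\qquad \operatorname{clip}_m(x)=\min\{m,\max\{0,x\}\}.$$

**Assumption 3.1.** *(Linear MDP) There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that $r_h=\phi^\top\theta_h$ and $\mathbb P_h(\cdot\mid s,a)=\phi(s,a)^\top\mu_h(\cdot)$. Moreover, $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d$ for all measurable $f:\mathcal S\to[0,1]$.*

The source writes the last condition as $\|\mu_h(\mathcal S)\|\le\sqrt d$ and uses it in the form above (see its Lemma B.3).

## 4 Delayed Exploration with UCB

Algorithm 1 restates the source's Algorithm 2 with its choice $\lambda=1$, omitting the unused pessimistic function. We write $M$ for the ceiling of the optimistic estimate. **The source's algorithm is the case $M=H$.** Put

$$\phi_h^\tau=\phi(s_h^\tau,a_h^\tau),\qquad V_h=\max_aQ_h(\cdot,a),\qquad \hat V_h=\max_a\hat Q_h(\cdot,a),\qquad b_h=\beta\|\phi\|_{\Lambda_h^{-1}}.$$

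> **Algorithm 1** DEXR-UCB
>
> **Require:** $K$, $p\in(0,1]$, $\beta$, $M\in\{H,2H\}$, arbitrary initial $Q_h,\hat Q_h$, and $\Lambda_h=I$.
>
> For $k=1,\dots,K$:
> 1. Observe $s_1^k$. Draw $L^k$ with $\Pr(L^k=\ell)=p(1-p)^\ell$ for $\ell\ge0$.
> 2. Act greedily for $Q_h$ at steps $h\le L^k$, and greedily for $\hat Q_h$ afterwards.
> 3. If $L^k=0$, update for $h=H,\dots,1$:
>    - $\Lambda_h\leftarrow I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$
>    - $w_h\leftarrow\Lambda_h^{-1}\sum_{\tau<k}\phi_h^\tau\,[r_h^\tau+V_{h+1}(s_{h+1}^\tau)]$ and $Q_h\leftarrow\operatorname{clip}_H(w_h^\top\phi)$
>    - $\hat w_h\leftarrow\Lambda_h^{-1}\sum_{\tau<k}\phi_h^\tau\,[r_h^\tau+\hat V_{h+1}(s_{h+1}^\tau)]$ and $\hat Q_h\leftarrow\operatorname{clip}_M(\hat w_h^\top\phi+b_h)$

Ties are broken by any fixed rule. Initial states may depend on the past. The lengths $L^k,L^{k+1},\dots$ are i.i.d. and independent of the history $\mathcal F_k$ up to and including $s_1^k$. Three policies are associated with episode $k$:

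- the *exploitation policy* $\pi_k$, greedy for the current $Q$;
- the *exploration policy* $\hat\pi_k$, greedy for the current $\hat Q$;
- the *executed policy* $\sigma_k$, which follows $\pi_k$ for a geometric number of steps and then follows $\hat\pi_k$.

The proof rests on two choices.

**Design Choice: Compare the two estimates the agent already has.** Both $V$ and $\hat V$ can be compared with the true value of $\hat\pi$. Hence $\hat V-V$ is bounded by a multiple of the bonus that $\hat\pi$ collects, and no third estimate is needed.

**Design Choice: Mark episodes by looking ahead.** Mark episode $k$ if $L^{k+1}=0$. This event has probability $p$ and is independent of episode $k$, so the marked episodes are a fair sample of the run. Each of them is also followed promptly by an update, so the long waits between updates never enter the analysis.

## 5 Results

### 5.1 Theoretical Analysis

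We use the source's bonus scale. Fix a constant $c\ge64$ and any $\delta\in(0,1]$, and set

$$\iota=\log(2dHK/\delta),\qquad \beta=c\,dH\sqrt\iota .$$

**Theorem 5.1.** *Under Assumption 3.1, with a fixed initial state, run Algorithm 1 for $K=\tilde O\big(\frac{d^3H^4}{p\epsilon^2}\big)$ episodes and draw $k$ uniformly from $[K]$. In each case below, the named policy is $\epsilon$-optimal with probability at least $9/10$:*

*(a) $\sigma_k$, for $M=H$ and every $p\in(0,1]$;*

*(b) $\pi_k$, for $M=H\ge2$ and $p\le1/H$;*

*(c) $\pi_k$, for $M=2H$ and every $p\in(0,1]$.*

Part (a) establishes the source's Theorem 5.3, whose statement does not name an output policy. Parts (b) and (c) concern the output used in the source's appendix. All three follow from regret bounds for arbitrary initial states (Theorem A.4).

### 5.2 Two Stronger Readings

The source calls its unit of sample complexity "steps". It derives the bound from a regret proportional to $\sqrt{d^3H^3T}$, where $T=KH$ as in Jin et al. (2020). That derivation bounds the number of episodes, and one may ask whether the same bound holds for single transitions.

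The source's appendix also claims the guarantee for $\pi_k$ with $M=H$ and every $p$. This rests on its Lemma B.11, which asserts that the pessimistic estimate satisfies $\check Q\le Q^\pi$ for every policy $\pi$. The induction there passes from $\check Q\le Q^\pi$ to $\max_a\check Q\le V^\pi$. This step is valid when $\pi$ is greedy for $\check Q$, but not in general.

Both readings fail under the usual tie-breaking rule.

**Proposition 5.2.** *Fix $p\in(0,1]$. Run Algorithm 1 with $M=H$, any $\beta\ge5H$, constant initial estimates, and ties broken towards the smallest action index.*

*(i) Let $n\ge2$ and $K\le H^4$. For every rule that selects an output policy from the run, there is a linear MDP with $d=n+3$ on which the output is $\frac13$-optimal with probability at most $1/n$.*

*(ii) Let $H\ge16$ and $K\le H^3$. There is a linear MDP with $d=20$ on which, with probability tending to $1$ as $H\to\infty$, no exploitation policy fitted to at least one episode is $\frac H2$-optimal.*

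A bound on transitions would promise success after $\tilde O(H^3)$ episodes in (i). The unrestricted claim for $\pi_k$ would promise success after $\tilde O(H^2)$ episodes in (ii).

## 6 Conclusion & Discussion

The guarantee for DEXR-UCB follows from one regression bound, one comparison of values and one determinant inequality. The argument also explains the difficulty with the exploitation policy. When both estimates have the same ceiling, clipping can hide from the explorer the uncertainty that misleads the exploiter. A higher optimistic ceiling removes the problem. We have not determined whether a specially designed tie-breaking rule could avoid the examples of Proposition 5.2.

## References

Yasin Abbasi-Yadkori, Dávid Pál, and Csaba Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. DEXR: A unified approach towards environment agnostic exploration. Manuscript under double-blind review, n.d.

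Mohammad Gheshlaghi Azar, Ian Osband, and Rémi Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

Varsha Dani, Thomas Hayes, and Sham Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

Minbo Gao, Tianle Xie, Simon Du, and Lin Yang. A provably efficient algorithm for linear Markov decision process with low switching cost. arXiv:2101.00494, 2021.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Chi Jin, Zhuoran Yang, Zhaoran Wang, and Michael Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

Tze Leung Lai and Ching Zong Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10:154–166, 1982.

Daniel Russo and Benjamin Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

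Ruosong Wang, Ruslan Salakhutdinov, and Lin Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. *NeurIPS*, 2020.

Tianhao Wang, Dongruo Zhou, and Quanquan Gu. Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. arXiv:2101.02195, 2021.

Yiran Wang, Chenshu Liu, Yunfan Li, Sanae Amani, Bolei Zhou, and Lin Yang. Hyper: Hyperparameter robust efficient exploration in reinforcement learning. arXiv:2412.03767, 2024.

Marcelo Weinberger and Erik Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48:1959–1976, 2002.

## A Proof of Theorem 5.1

**Lemma A.1.** *(One-Step Error) With probability at least $1-1/(HK)$, after every update and for all $h,s,a$,*

$$\min\{H,\ \mathcal T_hV_{h+1}-\tfrac13b_h\}\le Q_h\le\mathcal T_hV_{h+1}+\tfrac13b_h,\tag{1}$$

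$$\min\{M,\ \mathcal T_h\hat V_{h+1}+\tfrac23b_h\}\le \hat Q_h\le\mathcal T_h\hat V_{h+1}+\tfrac43b_h.\tag{2}$$

*Proof.* Let $N=e^\iota\ge2dHK$ and $R=cN^2$. Fix $h\in[H]$, $n\in[K]$ and $m\in\{H,2H\}$. For vectors $u,w\in\mathbb R^d$ and a $d\times d$ matrix $A$, all with entries in $[-R,R]$, define

$$f(s)=\max_a\operatorname{clip}_m\big(w^\top\phi(s,a)+\|A\phi(s,a)\|\big),$$

$$x_\tau=u^\top\phi_h^\tau,\qquad \eta_\tau=f(s_{h+1}^\tau)-\mathbb P_hf(s_h^\tau,a_h^\tau),\qquad Z=\sum_{\tau\le n}(2x_\tau\eta_\tau-x_\tau^2).$$

We first bound $Z$ uniformly. For fixed $(u,w,A)$, given the history through $a_h^\tau$, the variable $\eta_\tau$ is centered and lies in an interval of length $2H$. Hoeffding's lemma (Lemma C.1), applied successively with $t=x_\tau/H^2$, gives $\mathbb E\,e^{Z/(2H^2)}\le1$. By Markov's inequality,

$$\Pr(Z>26d^2H^2\log R)\le R^{-13d^2}.$$

Choose at most $R^4$ points of $[-R,R]$ that approximate the whole interval to within $R^{-2}$. There are at most $3d^2$ coordinates, so this gives a grid of at most $R^{12d^2}$ triples. Rounding to the grid changes $x_\tau$ by at most $d/R^2$ and $\eta_\tau$ by at most $4d/R^2$. Since $|x_\tau|\le dR$ and $|\eta_\tau|\le R$, it changes $Z$ by at most $12Kd^2/R\le1$. A union bound shows that, except with probability $2HK/R\le1/(HK)$,

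$$Z\le26d^2H^2\log R+1\quad\text{for all }h,n,m,u,w,A.$$

Assume this event, and consider any regression in Algorithm 1, with target $f\in\{V_{h+1},\hat V_{h+1}\}$ and fitted weight $w'$. We have $\mathcal T_hf=\phi^\top w_f$, where $w_f=\theta_h+\int f\,d\mu_h$ has norm at most $3H\sqrt d$. Put $u=w'-w_f$. The target has the form above, with $A=0$ or $A=\beta\Lambda_{h+1}^{-1/2}$. All Gram matrices dominate $I$, so $\|A\|\le\beta$ and all fitted weights have norm at most $3HK$. Thus $(u,w,A)$ has entries in $[-R,R]$.

The normal equations read $\Lambda_hu=\sum_\tau\phi_h^\tau\eta_\tau-w_f$. Also $\|u\|_{\Lambda_h}^2=\|u\|^2+\sum_\tau x_\tau^2$. Therefore, with $Z=0$ if there are no data,

$$\|u\|_{\Lambda_h}^2=2u^\top\Lambda_hu-\|u\|_{\Lambda_h}^2=Z-2u^\top w_f-\|u\|^2\le Z+\|w_f\|^2\le36d^2H^2\log R\le\beta^2/9 .$$

The last step uses $\log R\le(2+\log_2c)\,\iota\le(c/18)^2\iota$. By Cauchy–Schwarz, $|\phi^\top w'-\mathcal T_hf|\le b_h/3$. Clipping now gives (1) and (2), since their right-hand sides are nonnegative. □

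For a policy $\nu$, let $B_h^\nu(s)=\mathbb E_\nu[\sum_{j\ge h}b_j(s_j,a_j)\mid s_h=s]$ be the bonus it expects to collect. The next lemma concerns a single episode, so we drop the index $k$.

**Lemma A.2.** *(Suboptimality Is Bounded by Bonuses) If (1) and (2) hold, then for $\nu\in\{\pi,\sigma\}$,*

$$V_1^\star-V_1^\nu\le\tfrac53B_1^{\hat\pi}+\tfrac43B_1^\nu .$$

*If moreover $M=2H$, then $V_1^\star-V_1^\pi\le\frac{10}3B_1^{\hat\pi}$.*

*Proof.* Backward induction on $h$ gives

$$\max\{V_h^\star,V_h\}\le\hat V_h,\qquad \hat V_h\le V_h^{\hat\pi}+\tfrac43B_h^{\hat\pi},\qquad V_h\ge V_h^{\hat\pi}-\tfrac13B_h^{\hat\pi}.\tag{3}$$

For the first inequality, the induction hypothesis and (1) put both $\mathcal T_hV^\star_{h+1}$ and $Q_h$ below $\min\{H,\mathcal T_h\hat V_{h+1}+\frac13b_h\}$, which is at most $\hat Q_h$ by (2). For the second, evaluate the upper bound in (2) at the action of $\hat\pi$. For the third, evaluate the lower bound in (1) at the same action and use $V_h^{\hat\pi}\le H$. Subtracting the last two inequalities gives

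$$\hat V_1-V_1\le\tfrac53B_1^{\hat\pi}.\tag{4}$$

Let $\nu$ follow $\pi$ for $\ell$ steps and then follow $\hat\pi$. We claim that $V_h\le V_h^\nu+\frac43B_h^\nu$. For $h>\ell$ this is contained in (3). For $h\le\ell$ it follows by backward induction from the upper bound in (1) at the action of $\pi$. Hence

$$V_1^\star-V_1^\nu\le(\hat V_1-V_1)+(V_1-V_1^\nu)\le\tfrac53B_1^{\hat\pi}+\tfrac43B_1^\nu.$$

Taking $\ell=H$ gives the statement for $\pi$, and averaging over $\ell$ gives it for $\sigma$.

Now let $M=2H$. Then $2V_h-V_h^\pi\le\hat V_h$, again by backward induction. Indeed, at the action of $\pi$, (1) and (2) give

$$2V_h-V_h^\pi\le\min\{2H,\ \mathcal T_h(2V_{h+1}-V_{h+1}^\pi)+\tfrac23b_h\}\le\hat Q_h\le\hat V_h.$$

Thus $V_1^\star-V_1^\pi\le\hat V_1-V_1^\pi\le2(\hat V_1-V_1)$, and (4) applies. □

Let $\Lambda_h^k$ be the matrix in use during episode $k$, and let $X_k=\beta\sum_h\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}$ be the bonus collected in that episode. Call $J\subseteq[K]$ *separated* if for all $i<j$ in $J$ there is a $t\in(i,j]$ with $L^t=0$.

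**Lemma A.3.** *(Bonuses on a Separated Set) On every run, every separated set $J$ satisfies $\sum_{k\in J}X_k\le\beta H\sqrt{3d\iota|J|}$.*

*Proof.* Fix $h$ and list $J$ as $k_1<\dots<k_n$. Put $y_j=\phi_h^{k_j}$ and $G_j=I+\sum_{i\le j}y_iy_i^\top$, with $G_{-1}=G_0=I$. For $j\ge3$, an update follows some episode in $(k_{j-2},k_{j-1}]$. It uses episodes $k_1,\dots,k_{j-2}$ and precedes episode $k_j$. So $\Lambda_h^{k_j}\succeq G_{j-2}$, which also holds trivially for $j\le2$.

Since $G_j\preceq G_{j-2}+2I\preceq3G_{j-2}$, the rank-one determinant identity gives

$$\tfrac13\|y_j\|^2_{(\Lambda_h^{k_j})^{-1}}\le y_j^\top G_j^{-1}y_j=1-\frac{\det G_{j-1}}{\det G_j}\le\log\frac{\det G_j}{\det G_{j-1}}.$$

The right-hand sides sum to $\log\det G_n\le d\log(1+K)\le d\iota$. Apply Cauchy–Schwarz in $j$ and sum over $h$. □

For a sequence of policies $(\nu_k)$, put $\operatorname{Reg}(\nu)=\mathbb E\sum_{k\le K}[V_1^\star(s_1^k)-V_1^{\nu_k}(s_1^k)]$.

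**Theorem A.4.** *(Regret Bound) Let $C=6c\,\iota\sqrt{d^3H^4K}$ and $q=(1-p)^H$. For arbitrary initial states:*

*(a) $\operatorname{Reg}(\sigma)\le C/\sqrt p$;*

*(b) $\operatorname{Reg}(\pi)\le C\sqrt{1/p+1/q}$ if $p<1$;*

*(c) $\operatorname{Reg}(\pi)\le C/\sqrt p$ if $M=2H$.*

*Proof.* Extend the i.i.d. sequence $(L^k)$ beyond $K$. For each of the three policies, define a set $J\subseteq[K]$ of marked episodes:

| Policy $\nu_k$ | Episode $k$ is marked when | Probability $\rho$ |
|---|---|---|
| $\hat\pi_k$ | $L^k=0$ | $p$ |
| $\sigma_k$ | $L^{k+1}=0$ | $p$ |
| $\pi_k$ | $L^k\ge H$, and the next length in $\{0\}\cup[H,\infty)$ is $0$ | $qp/(p+q)$ |

Each set is separated. Given marked episodes $i<j$, take $t=j$ in the first row, $t=i+1$ in the second, and the first index after $i$ with $L^t=0$ in the third.

The lengths after $L^k$ are independent of everything up to the end of episode $k$. So, given $\mathcal F_k$ and $k\in J$, episode $k$ is a trajectory of $\nu_k$. Computing $B$ with the bonuses of episode $k$, we get $\mathbb E[\mathbf 1\{k\in J\}X_k\mid\mathcal F_k]=\rho B_1^{\nu_k}(s_1^k)$. Since $\mathbb E|J|=\rho K$, Lemma A.3 and Jensen's inequality give

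$$\mathbb E\sum_{k\le K}B_1^{\nu_k}(s_1^k)=\frac1\rho\,\mathbb E\sum_{k\in J}X_k\le\beta H\sqrt{\frac{3d\iota K}{\rho}}=\frac{\sqrt3}{6}\cdot\frac{C}{\sqrt\rho}.\tag{5}$$

The expected number of episodes played before the first update is at most $\min\{K,1/p\}\le\sqrt{K/p}$. These episodes and the failure event of Lemma A.1 together contribute at most $H\sqrt{K/p}+1\le C/(100\sqrt p)$ to the regret.

Lemma A.2 applies to all other episodes. Bonuses are nonnegative, so (5) bounds each resulting sum. The coefficients in either bound of Lemma A.2 add up to at most $\frac{10}3$, and $\frac{10}3\cdot\frac{\sqrt3}6+\frac1{100}<1$. This proves all three claims. □

*Proof of Theorem 5.1.* If $H\ge2$ and $p\le1/H$, then $1/q\le4\le2/p$. So in all three cases the output has expected suboptimality at most $C\sqrt{3/p}\,/K$. This is at most $\epsilon/10$ once

$$K\ge3(60c\,\iota)^2\,\frac{d^3H^4}{p\epsilon^2}.$$

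Markov's inequality completes the proof. □

## B Proof of Proposition 5.2

Both examples keep the algorithm on a single path. Let $\psi=\frac35e_1$.

**Lemma B.1.** *(Estimates Along One Path) Let $M=H$ and $\beta\ge5H$. Suppose that all $t<K$ episodes used in an update followed the same path $(s_h,a_h)_h$, with rewards $r_h$ and with $\phi(s_h,a_h)=\psi$ for all $h$. Put $\gamma=1/(1+t\|\psi\|^2)$. Then*

$$w_h=(1-\gamma)\big(r_h+V_{h+1}(s_{h+1})\big)\frac{\psi}{\|\psi\|^2},\qquad \hat Q_h(s_h,a_h)\ge\min\Big\{H,\sum_{j\ge h}\Big(r_j+\frac H{\sqrt K}\Big)\Big\}.$$

*Proof.* We have $\Lambda_h^{-1}\psi=\gamma\psi$. This gives the formula for $w_h$ and its analogue for $\hat w_h$. Let $v=r_h+\hat V_{h+1}(s_{h+1})\le2H$. Since $1/K\le\gamma\le1$, the optimistic estimate on the path before clipping is

$$(1-\gamma)v+\tfrac35\beta\sqrt\gamma\ge v-2H\sqrt\gamma+3H\sqrt\gamma\ge v+H/\sqrt K.$$

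Backward induction gives the second claim. □

*Proof of (i).* Take an initial state $x$, one other state $g$, and actions $1,\dots,n+1$. Set $\phi(x,1)=\phi(g,\cdot)=\psi$ and $\phi(x,a)=e_a$ for $a\ge2$. Every transition leads to $g$, and every reward after step 1 equals $1$. At step 1, one unknown action $a^\star\ge2$ at $x$ pays $1$, and everything else pays $0$.

Assumption 3.1 holds in dimension $n+3$. With $y=(\frac53,1,\dots,1,0,0)$, take $\mu_h=y\,\delta_g$, $\theta_1=e_{a^\star}$, and $\theta_h=y$ for $h\ge2$.

Suppose that only action 1 has been played so far. As $K\le H^4$, after any update Lemma B.1 gives $\hat Q_1(x,1)=H$ and $Q_1(x,a)=0$ for $a\ge2$. Both policies therefore choose action 1 again, as they also do before the first update. By induction, the run does not depend on $a^\star$.

A $\frac13$-optimal policy must play $a^\star$ with probability at least $\frac23$, so no policy is $\frac13$-optimal for two choices of $a^\star$. For one of the $n$ choices, the success probability is at most $1/n$. □

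*Proof of (ii).* Let $m=\lfloor\sqrt H/2\rfloor\ge2$ and $\chi=\frac45e_1+\frac35e_2$. Take states $g,x,z$, with $g$ initial, and actions $1,2$. Set

$$\phi(g,\cdot)=\phi(x,1)=\psi,\qquad \phi(z,\cdot)=\phi(x,2)=\chi.$$

Pairs with feature $\psi$ pay $1$ and lead to $g$, except at step $m-1$, when they lead to $x$. Pairs with feature $\chi$ pay $0$ and lead to $z$. The only real decision is at $x$ in step $m$. Action 1 gives total return $H$, and action 2 gives $m-1<H/2$.

The vectors dual to $\psi,\chi$ are $y=\frac53e_1-\frac{20}9e_2$ and $y'=\frac53e_2$. Take $\theta_h=y$ and $\mu_h=y\,\delta_g+y'\delta_z$, with $x$ in place of $g$ when $h=m-1$. Since $\|y\|+\|y'\|=\frac{40}9<\sqrt{20}$, Assumption 3.1 holds with $d=20$.

With probability at least $1-H^3(1-p)^m$, which tends to $1$, all $L^k$ are less than $m$. On this event the exploration policy always makes the decision at $x$. As long as it has only chosen action 1, Lemma B.1 and $K\le H^3$ give

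$$\hat Q_m(x,1)\ge\min\{H,(H-m+1)(1+H^{-1/2})\}=H$$

after any update. So it chooses action 1 throughout the run.

For any update with at least one episode of data, the formula for $w_h$ and backward induction give $0<\psi^\top w_m\le H-m+1<H$. The same formula gives $\chi^\top w_m=\frac43\psi^\top w_m$. Hence $Q_m(x,2)>Q_m(x,1)$, and the exploitation policy chooses action 2. □

## C Auxiliary Lemma

**Lemma C.1.** *(Hoeffding, 1963) If a random variable $\eta$ has mean zero and takes values in an interval of length $D$, then $\mathbb E\,e^{t\eta}\le e^{t^2D^2/8}$ for every real $t$.*
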